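# Deterministic Multitape Automata with Any Fixed Number of Tapes Are Properly Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic grammar or automaton that consumes its input at several places must choose where to read next. The usual identification algorithms are told how this choice is made. We show that a learner can find it alone. For every fixed number of heads, deterministic automata are learnable in polynomial time from membership and equivalence queries, and all conjectures are deterministic. This covers the multitape automata of Rabin and Scott, all strongly unambiguous linear grammars, and their multi-linear version with marked boundaries. The proof rests on a determinisation theorem: an automaton whose states are residuals of its language can be made deterministic at polynomial cost. For multitape automata and linear grammars we also obtain identification from polynomial time and data, and canonical forms of polynomial size computable in polynomial time.

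**Keywords:** Exact learning, multitape automata, linear grammars, determinisation, canonical forms.

## 1 Introduction

Deterministic finite automata (*dfa*) can be learned in polynomial time from queries [Ang87], and identified from polynomial time and data [OG92, dlH97]. Both results use the fact that the states of the minimal *dfa* are the residuals of its language.

A natural next step is to keep determinism and let the input be consumed at several places. A linear grammar consumes a string at both ends, and a multitape automaton [RS59] consumes several strings, each at its own pace. The states are still residuals, but now only a few out of infinitely many. Which ones are needed depends on the order of reading, and the language does not determine that order. Earlier work deals with this in two ways.

- *The order is restricted or supplied.* This is so for even linear grammars [Tak88], deterministic linear grammars [dlHO02a], and multitape automata with structural information [Tak]. De la Higuera and Oncina [dlHO02b] give a general form of this approach. They identify a class of strongly unambiguous linear grammars provided it comes with, among other things, a function `next` that predicts the shape of the rules. They ask whether multi-linear grammars can be reached, and name parsing without lookahead as the obstacle.
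- *Determinism is given up.* The closest result to ours is that of Yokomori [Yok96], who learns deterministic two-tape automata from queries using nondeterministic ones as hypotheses. The learners for c-deterministic [SY93] and congruential [Cla10] grammars likewise conjecture general context-free grammars. Equivalence is undecidable in these hypothesis classes (see [FR68] for two tapes), and no deterministic parser is produced. Two-tape automata with a unary second tape have been learned from multiplicity queries [MV98].

The difficulty is greatest from three heads on. With two heads, runs are monotone paths in a plane and cannot change sides without meeting. With three, they can wind around each other. The equivalence problem shows the same jump: it was solved combinatorially for two tapes in 1973 [Bir73], and for more tapes only in 1991, with division rings [HK91].

We prove the following for every fixed number $k$ of heads.

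- A nondeterministic automaton whose states are residuals of its language can be determinised in polynomial time (Theorem 1).
- Deterministic automata are learnable in polynomial time from membership and equivalence queries, with deterministic conjectures whose size is bounded independently of the counter-examples (Theorem 2).
- Deterministic $k$-tape automata, and the whole class of strongly unambiguous linear grammars, are identifiable from polynomial time and data. They have canonical forms that are computable in polynomial time and at most polynomially larger than the minimum (Theorem 3, Corollaries 2 and 3).

As far as we know, none of these was known for three or more tapes. The polynomials have degree $k^{O(k)}$, and we make no claim of practicality.

Several ingredients are borrowed. Collecting all prefixes and comparing them on tests comes from [Ang87, Yok96, Cla10]. The analysis of counter-examples follows [RS93], and the passage from queries to samples follows [GM96]. The new ingredient is the construction of Section 3.2.

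## 2 Definitions

### 2.1 Inputs and Contexts

Let $\Sigma$ be an alphabet of $\sigma$ letters. We write $\lambda$ for the empty string and $\tilde u$ for the reversal of $u$.

An *arrangement* consists of $r$ tapes and a set $H$ of $k\ge2$ heads. Every tape has a left head and may also have a right head. The arrangement is fixed throughout. Polynomials may depend on it, and always include $\sigma$ among their arguments.

An *input* is a tuple $z\in(\Sigma^*)^r$, and $|z|$ is its total length. The input with all tapes empty is $\Lambda$. A *language* is a set of inputs.

A *context* $x$ consists of a string $x_h$ for each head $h$ and a set $C(x)$ of *closed* tapes. The other tapes are *open*. A context records what each head has read and which tapes are known to be used up. Its size is $|x|=\sum_h|x_h|+|C(x)|$, and $\mathbf 1$ is the context of size $0$.

An input $z$ *fits* $x$ if $z_t=\lambda$ for all $t\in C(x)$. In that case $x[z]$ is the input whose tape $t$ holds $x_h\,z_t\,\widetilde{x_{h'}}$, where $h$ and $h'$ are the left and right heads of $t$. The last factor is omitted if $t$ has no right head.

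The product $xy$ is defined when $y$ neither closes nor has letters on a tape of $C(x)$. It is given by $(xy)_h=x_hy_h$ and $C(xy)=C(x)\cup C(y)$, and it satisfies $(xy)[z]=x[y[z]]$.

A *move* is a context of size $1$. It is either $\langle h,a\rangle$, in which head $h$ reads $a$, or $\#_t$, which closes tape $t$. The *outcomes* of a head $h$ on tape $t$ are $\#_t$ and the moves $\langle h,a\rangle$. Given $h$, every input can be written in exactly one way as $o[z]$ with $o$ an outcome of $h$.

The *residual* of a language $L$ by $x$ is the pair formed by $C(x)$ and $\{z: z\text{ fits }x,\ x[z]\in L\}$. When $C(x)=C(x')$, an input $z$ *separates* $x$ from $x'$ if it fits them and exactly one of $x[z]$, $x'[z]$ is in $L$.

### 2.2 Automata and Grammars

**Definition 1 (Automaton).** An *automaton* $N$ has finitely many states, one of them initial, and transitions labelled by moves. Each state $q$ carries a set $C(q)$ of tapes, which is empty for the initial state. In a transition $q\xrightarrow{o}q'$, the move $o$ concerns a tape outside $C(q)$, and $C(q')=C(q)\cup C(o)$. A state is *final* if $C(q)$ contains all tapes. Some final states are *accepting*.

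A *path* always starts at the initial state, and its *label* is the product of its moves. We put
$$L(N)=\{p[\Lambda]: p\text{ labels a path to an accepting state}\}.$$
The automaton is *deterministic* if each non-final state $q$ has a head on a tape outside $C(q)$, exactly one transition for each outcome of that head, and no other transition.

With left heads only, these are the usual deterministic $k$-tape automata with end markers. Recording $C(q)$ costs a factor depending only on $k$.

*Example 1.* Our running example has three tapes, each with a left head. It consists of the triples $(u,v,w)$ such that $u$ is a subsequence of $v$ and $v$ is a subsequence of $w$. A deterministic automaton holds a letter of $u$, reads a letter of $v$, and searches for it in $w$. It then advances in $u$ if the two letters were equal. The heads drift apart without bound, in a way that depends on the data. Wrong choices are costly: reading $i$ letters of $u$ first leads to $\sigma^i$ residuals.

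**Definition 2 (Context-determinism).** An automaton $N$ is *context-deterministic* if the labels of any two paths to the same state give the same residual of $L(N)$.

Deterministic automata have this property, since the run on $p[z]$ begins with the path labelled $p$. A context-deterministic automaton, however, may have to guess which head to use, and may have no transition left after a wrong guess.

A *linear grammar* $G$ with axiom $S$ has rules $A\to uBv$ and $A\to w$, where $u,v,w\in\Sigma^*$. Its size $\|G\|$ is the total length of its rules. Associate the sets $u\Sigma^*v$ and $\{w\}$ with these two kinds of rule. The grammar is *strongly unambiguous* [dlHO02b] if distinct rules for the same non-terminal have disjoint sets. It is *c-deterministic* [SY93] if $S\xrightarrow{*}uAv$ implies $L(A)=u^{-1}L(G)v^{-1}$.

**Lemma 1.** *Consider one tape with two heads.*

1. *A strongly unambiguous linear grammar is c-deterministic.*
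2. *A c-deterministic linear grammar can be converted in polynomial time into an equivalent context-deterministic automaton.*
3. *A deterministic automaton can be converted in polynomial time into an equivalent strongly unambiguous linear grammar.*

*Proof.* 1. If $A\to uBv$ is a rule, no other rule can start a derivation from $A$ of a string in $u\Sigma^*v$. Hence $u^{-1}L(A)v^{-1}=L(B)$, and we conclude by induction on derivations.

2. Delete the unreachable non-terminals. Every rule $A\to uBv$ then satisfies $u^{-1}L(A)v^{-1}=L(B)$. Take the non-terminals as states, identifying $A$ with $B$ whenever $A\to B$ is a rule; these have the same language. Replace every other rule $A\to uBv$ by a fresh chain of moves reading $u$ on the left and $\tilde v$ on the right. Replace $A\to w$ by a fresh chain that reads $w$, closes the tape and accepts. Paths to the accepting states include those given by derivations. By induction, a path to $A$ has residual language $L(A)$, and this determines the residuals along each chain. In particular only strings of $L(G)$ are accepted.

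3. Take the non-final states as non-terminals. A transition from $A$ to $B$ reading $a$ gives $A\to aB$ or $A\to Ba$, according to the head of $A$. Add $A\to\lambda$ if closing the tape from $A$ leads to acceptance. ∎

### 2.3 Learning Models

A *membership query* asks whether an input belongs to the target $L$. An *equivalence query* submits an automaton. The answer is either "yes" or a *counter-example*, that is, an input the automaton misclassifies. Our learners are *proper*: they submit only deterministic automata of the given arrangement.

**Definition 3 ([dlH97]).** A class is *identifiable from polynomial time and data* if some polynomial-time algorithm has the following two properties.

1. Given a sample $(X_+,X_-)$ of examples and counter-examples, it returns a consistent member of the class.
2. Every member of the class has a *characteristic sample*, of size polynomial in its own, such that the algorithm returns an equivalent member on every correctly labelled sample containing it.

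## 3 Results

We describe a construction that turns an automaton $N$ into a deterministic one. Its states are contexts. A state $x$ stands for an invented past, which is meant to have the same residual as the real one. At each step the construction finds a path of $N$ inside $x$, replaces it by a standard path to the same state, and makes one real move. The main task is to invent only polynomially many pasts.

### 3.1 About Threads and Remainders

Write $p\preceq x$ if there is a context $w$ such that

- $pw$ is defined and $C(pw)=C(x)$;
- $(pw)_h=x_h$ for every head $h$ on an open tape of $x$;
- $(pw)[\Lambda]=x[\Lambda]$.

This says that $x=pw$, except that two heads on a closed tape may meet at a different point. With left heads only, it is the ordinary prefix relation. In all cases $x[z]=p[w[z]]$ for every $z$ that fits $x$.

We always choose $w$ so that each letter not consumed by $p$ stays with the head that holds it in $x$. We call this $w$ the *remainder*. Then
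$$\text{for every head } h,\quad w_h=\lambda\ \text{ or }\ p_hw_h\text{ is a prefix of }x_h. \tag{1}$$
Given $x$, each $p_h$ is determined by its length. So at most $2^k(|x|+1)^k$ contexts $p$ satisfy $p\preceq x$. Also, $p_1p_2\preceq x$ implies $p_1\preceq x$.

**Definition 4 (Thread).** A *thread* of $x$ in $N$ is a path with label $p\preceq x$ whose remainder has $w_g=\lambda$ for some head $g$ on an open tape of $x$. We say that the thread *exhausts* $g$.

*Example 2.* Let $x=(aba,\,bbba,\,ba)$, with all tapes open. The automaton of Example 1 has a path labelled $(a,\,bb,\,ba)$, which ends in the state "holding $a$, searching for $b$". The remainder is $(ba,\,ba,\,\lambda)$, so this path is a thread exhausting the third head.

**Lemma 2.** *Let $x$ have an open tape and let $z$ fit $x$. If a path to a final state has a label $c$ with $c[\Lambda]=x[z]$, then one of its initial segments is a thread of $x$.*

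*Proof.* Take the longest initial segment whose label $p$ satisfies $p\preceq x$, and let $w$ be the remainder. This is not the whole path, since $x$ has an open tape. Write $c=poc'$, where $o$ is the next move and concerns tape $t$. From $p[w[z]]=x[z]=c[\Lambda]$ we get $w[z]=o[c'[\Lambda]]$.

If $t$ is closed in $x$, then tape $t$ of $w[z]$ consists of letters of $w$ only. The move $o$ consumes one of them, or closes $t$ if there is none. Hence $po\preceq x$, contrary to maximality.

So $t$ is open in $x$. If $w_h\ne\lambda$ for every head $h$ on $t$, then $o=\langle h,a\rangle$ with $a$ the first letter of $w_h$, and again $po\preceq x$. Therefore some head on $t$ is exhausted. ∎

**Definition 5 (Standard labels).** Fix $N$ and an integer $n\ge1$. Let $q$ be a state, let $I\subseteq H$, and let $u=(u_h)_{h\in I}$ be a family of strings. Among the paths to $q$ whose label has component $u_h$ for each $h\in I$, take a shortest one, breaking ties by a fixed rule. Its label is $\texttt{std}(q,u)$, provided that such a path exists and has fewer than $n(1+\sum_{h\in I}|u_h|)$ transitions. Otherwise $\texttt{std}(q,u)$ is undefined.

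Breadth-first search in the product of $N$ with the positions in the strings $u_h$ computes $\texttt{std}$ in polynomial time. The same search with $I=H$ finds a path with a given label to a given state, if there is one.

**Lemma 3.** *If a path to $q$ with label $p$ visits at most $n$ distinct states, then $\texttt{std}(q,(p_h)_{h\in I})$ is defined for every $I$.*

*Proof.* Let $d=\sum_{h\in I}|p_h|$. The $d$ transitions that read a letter with a head of $I$ cut the path into $d+1$ stretches. After removing cycles inside each stretch, at most $d+(d+1)(n-1)<n(d+1)$ transitions remain. ∎

### 3.2 Choosing the Next Head

There are two obvious ways to standardise a thread, and neither gives a polynomial bound.

- We may rewrite it on all heads. A head that lags behind then keeps receiving new pieces in front of its old ones, and the number of pieces grows.
- We may rewrite it on the exhausted head only. The new piece then depends on older pieces, which depend on still older ones, and the depth of dependence grows.

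We control both quantities by giving each piece a level. A piece will depend only on pieces of lower level, and will be placed only in front of pieces of higher level. The exhausted head imposes no constraint, so one of the levels $0,\dots,k-1$ is always available.

**Definition 6 (Layered context).** A *layered context* is a context in which every occurrence of a letter has a *level* in $\{0,\dots,k\}$, and levels do not decrease along any $x_h$. *Block* $i$ of $x_h$ is the factor, possibly empty, formed by its letters of level $i$.

**Definition 7 (Rewriting along a thread).** Let $x$ be layered. Consider a thread of $x$ with label $p$, last state $q$ and remainder $w$, exhausting $g$. The letters of $w$ keep the levels they have in $x$. For each $h$ with $w_h\ne\lambda$, let $\ell_h$ be the level of the first letter of $w_h$. Put
$$j=\min\big(\mathbb N\setminus\{\ell_h: w_h\neq\lambda\}\big),\qquad I=\{h: w_h\ne\lambda,\ \ell_h<j\}.$$
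The thread is *usable* if $p'=\texttt{std}(q,(p_h)_{h\in I})$ is defined. In that case $x$ is *rewritten* to $x'=p'w$, with the following levels on $p'$.

- For $h\in I$, the letters of $p'_h=p_h$ keep the levels they have in $x$.
- For $h\notin I$, all letters of $p'_h$ receive level $j$.

At most $k-1$ heads have $w_h\neq\lambda$, so $j\le k-1$. For $h\in I$, the string $x'_h$ is a prefix of $x_h$ by (1). For $h\notin I$, every letter of $w_h$ has level greater than $j$, because $\ell_h\neq j$. Hence $x'$ is layered.

Moreover $C(x')=C(x)$, and all letters of $x'_g=p'_g$ have level $j<k$.

*Example 3.* Continue Example 2, with levels written as subscripts:
$$x=(a_0b_0a_2,\ \ b_0b_2b_2a_3,\ \ b_1a_3).$$
Then $\ell_1=0$ and $\ell_2=2$, so $j=1$ and $I=\{1\}$. The shortest path to the same state with first component $a$ has label $(a,b,\lambda)$. For $n\geq2$ we obtain
$$x'=(a_0b_0a_2,\ \ b_1b_2a_3,\ \ \lambda).$$

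Algorithm 1 iterates this step. Here and below, all choices are made by fixed rules. It does not matter which usable thread is chosen.

**Algorithm 1** `unfold`

```
Require: an automaton N, an integer n ≥ 1, a membership test for L
  create the initial state 1
  while some state x has not been treated do
    if all tapes are closed in x then
      make x accepting if and only if x[Λ] ∈ L
    else if x has no usable thread in N then
      declare x stuck
    else
      choose a usable thread and a head g that it exhausts
      rewrite x to x' along this thread, and give x the head g
      for all outcomes o of g do
        add a transition labelled o from x to the layered context x'o,
          in which the letter of o, if there is one, has level k
      end for
    end if
  end while
```

If no state is stuck, the result is a deterministic automaton. The next lemma holds for every $N$, whatever its relation to $L$.

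**Lemma 4.** *Let $N$ have $s$ states, and put $\beta=(kn)^k$. Every state $x$ created by Algorithm 1 has $|x_h|\le\beta$ for all $h$. The number of states created is at most*
$$(2\sigma+2)^k\,\big(2^ks\beta^2\big)^{k^{k+1}},$$
*and the algorithm runs in time polynomial in $s$ and $n$.*

*Proof.* We define sets of strings $D_0,\dots,D_k$, each closed under taking factors. For $j<k$, the set $D_j$ consists of $\lambda$ and all factors of components of the labels $\texttt{std}(q,u)$. Here $q$ is any state, $I$ is any proper subset of $H$, and each $u_h$ $(h\in I)$ lies in the concatenation $D_0D_1\cdots D_{j-1}$. For $j=0$ this concatenation is $\{\lambda\}$. Finally, $D_k=\Sigma\cup\{\lambda\}$.

*Invariant.* We claim that in every state $x$, block $i$ of each $x_h$ belongs to $D_i$. This is true of $\mathbf 1$. Suppose it is true of $x$, and use the notation of Definition 7.

Let $h\in I$. The blocks of $x'_h$ are prefixes of those of $x_h$, so they satisfy the claim. By (1), $p_h$ is a prefix of $x_h$ whose letters have level at most $\ell_h<j$. Therefore $p_h\in D_0\cdots D_{j-1}$. Since $g\notin I$, it follows that $p'$ is one of the labels used to define $D_j$.

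Let $h\notin I$. The blocks of $x'_h$ below $j$ are empty. Block $j$ is $p'_h\in D_j$. The blocks above $j$ are those of $w_h$, which are factors of the corresponding blocks of $x_h$.

Thus $x'$ satisfies the claim. Block $k$ of $x'_g$ is empty, so each $x'o$ satisfies it too.

*Lengths.* Let $\gamma_j$ be $1$ plus $k-1$ times the greatest length of a string in $D_0\cdots D_{j-1}$. The labels used to define $D_j$ have size less than $n\gamma_j$. Hence $\gamma_0=1$ and
$$\gamma_{j+1}\le\gamma_j+(k-1)n\gamma_j\le kn\gamma_j .$$
For $j<k$ these labels therefore have size less than $n(kn)^{k-1}=\beta/k$. The invariant gives $|x_h|\le k(\beta/k-1)+1\le\beta$.

*Number of states.* Put $e_j=|D_0|\cdots|D_{j-1}|$, so that $e_0=1$, and put $K=2^ks\beta^2$. At most $2^ks\,e_j^{k-1}$ labels are used to define $D_j$, and each contributes fewer than $\beta^2$ non-empty factors. So $|D_j|\le Ke_j^{k-1}$ and $e_{j+1}\le Ke_j^k$. This yields
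$$e_k\le K^{1+k+\dots+k^{k-1}}\le K^{k^k}.$$
A layered context is determined by its closed tapes and its blocks. There are therefore at most $2^k((\sigma+1)e_k)^k$ states, which gives the stated bound.

*Time.* Whether a thread is usable, and the result of rewriting, depend only on its label and last state. To treat $x$ it is enough to try the polynomially many pairs $(p,q)$ with $p\preceq x$. ∎

**Lemma 5.** *Run the result of Algorithm 1 on an input $z$. Let $x_i$ be the state and $z_i$ the unread input after $i$ moves. For each move made, there are two paths of $N$ to the same state, with labels $p$ and $p'$, and an input $y$, such that*
$$x_i[z_i]=p[y]\qquad\text{and}\qquad x_{i+1}[z_{i+1}]=p'[y].$$
*They can be computed in polynomial time.*

*Proof.* Take $p$, $w$ and $p'$ from the rewriting of $x_i$, and put $y=w[z_i]$. Then $x_i[z_i]=p[y]$. If the move is $o$, then $z_i=o[z_{i+1}]$ and $x_{i+1}=p'wo$. Hence $x_{i+1}[z_{i+1}]=p'[w[z_i]]=p'[y]$. ∎

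**Theorem 1.** *A context-deterministic automaton with $s\geq2$ states can be converted in polynomial time into an equivalent deterministic automaton with $(s\sigma)^{k^{O(k)}}$ states.*

*Proof.* Call the automaton $N$, and apply Algorithm 1 with $n=s$ and $L=L(N)$. Membership in $L(N)$ is tested by a search over states and head positions. Replace each stuck state by one that reads the open tapes to their ends and rejects. This needs at most $2^r$ new states. Lemma 4 bounds the size and the time.

Consider the run on $z$. By Lemma 5 and context-determinism, $x_i[z_i]\in L$ if and only if $z\in L$. If the run ends in a final state $x_i$, then $z_i=\Lambda$ and the answer is correct.

Suppose instead that it reaches a stuck state $x_i$. Every thread is usable by Lemma 3, so $x_i$ has no thread at all. By Lemma 2, $N$ does not accept $x_i[z_i]$. Hence $z\notin L$, and rejection is correct. ∎

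This gives a Myhill–Nerode theorem for every arrangement. For one tape with two heads, Nagy [Nag25] obtains a characterisation in which each string has exactly one chosen decomposition and no two decompositions cross. No such conditions are needed.

**Corollary 1.** *A non-empty language $L$ has a deterministic automaton if and only if some finite set $F$ of its residuals has the following property. Every $z\in L$ equals $(o_1\cdots o_d)[\Lambda]$ for moves that close all tapes, with the residual by $o_1\cdots o_i$ in $F$ for $0\le i\le d$. The least $|F|$ and the least number of states are polynomially related.*

*Proof.* The residuals at the reachable states of a deterministic automaton form such a set. Conversely, the residual by $po$ depends only on $o$ and the residual by $p$. This defines transitions between members of $F$. Let the final residual containing $\Lambda$ be accepting. We get a context-deterministic automaton for $L$, and Theorem 1 applies. ∎

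### 3.3 Learning from Queries

The learner keeps a finite set $U$ of contexts, containing $\mathbf 1$, and a finite set $E$ of inputs. Two members of $U$ are in the same *class* if they close the same tapes and no member of $E$ separates them. The classes are computed with membership queries.

The automaton $N(U,E)$ has the classes as states, and $[\mathbf 1]$ is initial. It has a transition $[u]\xrightarrow{o}[uo]$ whenever $u$ and $uo$ are both in $U$. Its accepting states play no role. In general it is neither deterministic nor context-deterministic, and it is never submitted to the teacher.

**Algorithm 2** `learn`

```
  U = {1};  E = ∅;  n = 1
  loop
    run unfold(N(U,E), n), using membership queries for L
    if some state x is stuck then
      U = U ∪ {p : p ⪯ x};  n = n + 1                 (an extension)
    else
      submit the resulting automaton to an equivalence query
      if the answer is yes then return it
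      add to E the input that Lemma 7 derives from the counter-example
    end if
  end loop
```

In this subsection, $M$ is a deterministic automaton for $L$ with $m$ states. The learner does not know $m$.

**Lemma 6.** *Algorithm 2 makes fewer than $m(\sigma+2)$ extensions.*

*Proof.* Call a transition $q\xrightarrow{o}q'$ of $M$ *known* if $U$ contains $u$ and $uo$ for some label $u$ of a path of $M$ to $q$. A known transition remains known.

All labels of paths of $M$ to $q$ give the same residual. Those in $U$ therefore lie in a single class $\nu(q)$, whatever $E$ is. A known transition $q\xrightarrow{o}q'$ gives a transition $\nu(q)\xrightarrow{o}\nu(q')$ of $N(U,E)$. So a path of $M$ made of known transitions maps to a path of $N(U,E)$ that has the same label and visits at most $m$ states.

After $m-1$ extensions we have $n\ge m$. Suppose that $x$ is then stuck. Apply Lemma 2 to the run of $M$ on $x[\Lambda]$, whether it accepts or not. This gives a thread of $x$ in $M$.

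If all transitions of this thread were known, its image would be a thread of $x$ in $N(U,E)$, usable by Lemma 3. So one of them is unknown. The extension adds the labels of all initial segments of the thread to $U$, and this transition becomes known. Since $M$ has at most $m(\sigma+1)$ transitions, the bound follows. ∎

**Lemma 7.** *From a counter-example $z$ one can compute, in polynomial time with membership queries, an input of length at most $|z|+k\beta$ that separates two members of the same class.*

*Proof.* Consider the run of the conjecture on $z$, in the notation of Lemma 5. The first of the inputs $x_i[z_i]$ is $z$. The last is in $L$ exactly when the conjecture accepts $z$. As $z$ is a counter-example, two consecutive ones differ in membership.

Lemma 5 thus gives two paths of $N(U,E)$ to the same class, with labels $p$ and $p'$, and an input $y$ separating $p$ from $p'$. By Lemma 4, both $p[y]$ and $p'[y]$ have length at most $|z|+k\beta$. Take $v\in U$ in that class. Then $y$ separates $v$ from one of the two labels, say $p$.

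Write the transitions of the path labelled $p$ as $[u_i]\xrightarrow{o_i}[u_io_i]$ for $1\le i\le d$, with $u_i,u_io_i\in U$. Put
$$v_1=\mathbf 1,\qquad v_{i+1}=u_io_i,\qquad u_{d+1}=v,\qquad y_i=(o_i\cdots o_d)[y],\qquad y_{d+1}=y.$$
For each $i\le d+1$, the contexts $v_i$ and $u_i$ are in the same class. Furthermore,
$$p[y]=v_1[y_1],\qquad u_i[y_i]=v_{i+1}[y_{i+1}]\ \ (i\le d),\qquad u_{d+1}[y_{d+1}]=v[y].$$
The inputs $p[y]$ and $v[y]$ differ in membership, so some $y_i$ separates $v_i$ from $u_i$. Its length is at most that of $p[y]$. ∎

**Theorem 2.** *For every fixed arrangement, deterministic automata are properly learnable in polynomial time from membership and equivalence queries.*

*More precisely, let $L$ have a deterministic automaton with $m$ states. Algorithm 2 returns a deterministic automaton for $L$ in time polynomial in $m$, $\sigma$ and the length of the longest counter-example. Whatever the counter-examples are, it makes $(km\sigma)^{O(k^2)}$ equivalence queries, and every conjecture has $(m\sigma)^{k^{O(k)}}$ states.*

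*Proof.* Put $\bar n=m(\sigma+2)$ and $\bar\beta=(k\bar n)^k$. By Lemma 6, $n\le\bar n$ throughout. By Lemma 4, a stuck state has size at most $k\bar\beta+r\le 2k\bar\beta$. Only extensions enlarge $U$, so
$$|U|\le 1+\bar n\,2^k(2k\bar\beta+1)^k=(km\sigma)^{O(k^2)}.$$

The number of classes never decreases and never exceeds $|U|$. By Lemma 7, each counter-example increases it. This bounds the number of equivalence queries and the cardinality of $E$. The algorithm therefore halts, which it does only on a positive answer.

The lengths in $E$ are bounded by Lemma 7. The size of each conjecture and the time to build it are bounded by Lemma 4, with $s\le|U|$. ∎

### 3.4 From Queries to Given Data

Call an arrangement *separated* if any two inequivalent deterministic automata disagree on an input of length polynomial in their total number of states. The next proof needs the fact that our conjectures stay small whatever the counter-examples are. Otherwise long counter-examples and large conjectures could feed each other.

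**Theorem 3.** *Suppose that the arrangement is separated.*

1. *Deterministic automata are identifiable from polynomial time and data.*
2. *If their equivalence is decidable in polynomial time, then a polynomial-time algorithm maps each deterministic automaton to an equivalent one that depends only on its language. This canonical automaton has $(m\sigma)^{k^{O(k)}}$ states, where $m$ is the minimum possible number.*

*Proof.* Order inputs by total length, then by their tuple of lengths, then lexicographically. The *canonical run* for $L$ is the run of Algorithm 2 in which the teacher always returns the least counter-example. It depends on $L$ only. Its conjectures have size polynomial in $m$ by Theorem 2. Its counter-examples then have polynomial length by separation, so the whole run takes time polynomial in $m$.

1. Given $(X_+,X_-)$, run Algorithm 2, answering membership queries according to $X_+$. Answer an equivalence query with the least misclassified element of the sample, and return the conjecture if there is none.

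All answers before the last are correct for the finite language $X_+$. That language has a deterministic automaton of size polynomial in the sample, namely a prefix tree that reads the tapes in turn. By Theorem 2 the simulation takes polynomial time, and its output is consistent with the sample.

As characteristic sample for $L$, take all membership queries and counter-examples of the canonical run, correctly labelled. On any sample of $L$ containing it, the simulation reproduces the canonical run, by induction on the queries.

2. We carry out the canonical run, using the given automaton as teacher. Only the least counter-example needs explanation. A deterministic automaton can be restricted to the inputs with a prescribed tuple of lengths and prescribed letters at some positions. It suffices to record the head positions in its state, at polynomial cost. Equivalence tests on such restrictions find the first tuple of lengths at which two automata disagree. Further tests then fix the letters one at a time. ∎

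## 4 Examples

Theorems 1 and 2 hold for all arrangements. We now check the hypotheses of Theorem 3 for the two classical ones, and then turn to multi-linear grammars.

### 4.1 Multitape Automata

Suppose that all heads are left heads. We use two published results on nondeterministic $k$-tape automata that read one letter per transition.

- If two automata with $n$ states in total have the same number of accepting runs on every tuple of total length less than $n$, then they do so on every tuple ([HK91]; see [Wor13, Theorem 2]).
- For fixed $k$, this equality of multiplicities is decidable in deterministic polynomial time [ACM24].

Regard $\#_t$ as a letter on tape $t$. A deterministic automaton for $L$ has one accepting run on $(z_1\#_1,\dots,z_k\#_k)$ for each $z\in L$, and none on any other tuple. Both hypotheses of Theorem 3 follow.

**Corollary 2.** *For each fixed $k$, deterministic $k$-tape automata are properly learnable in polynomial time from queries and identifiable from polynomial time and data. They have canonical forms, of size polynomial in the minimum, that are computable in polynomial time.*

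The degree in Theorem 1 has to grow with $k$.

**Proposition 1.** *Let $L$ consist of the $k$-tuples in which two tapes begin with the same letter. It has a context-deterministic automaton with $k\sigma+k+2$ states, but every deterministic automaton for it has at least $\binom{\sigma}{k-1}$ states.*

*Proof.* The first automaton reads a letter on some tape and remembers both. It then reads the same letter on another tape and enters a chain of $k+1$ states that accepts everything.

Now take a deterministic automaton and a set $P$ of $k-1$ letters. Answer the first visit to each tape with a new letter of $P$, and a second visit with the end marker. Stop when $P$ is used up. The resulting label $p_P$ leaves exactly one tape $t_P$ untouched.

Suppose that $P$ and $P'$ lead to the same state. For $a\in P$, let $z$ hold $a$ on tape $t_P$ and nothing elsewhere. Then $p_P[z]\in L$, so $p_{P'}[z]\in L$. This forces $t_{P'}=t_P$ and $a\in P'$. Hence $P=P'$. ∎

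### 4.2 Strongly Unambiguous Linear Grammars

Consider one tape with two heads. Lemma 1 of [dlHO02b] states a linear separation bound. Its proof compares sets of derivations, and these can differ when the languages agree, as for $A\to aA\mid\lambda$ and $B\to Ba\mid\lambda$. We therefore prove a bound here. Substituting one configuration for another, as we do, is an idea familiar from equivalence tests for two heads [FG82, Zak21].

**Lemma 8.** *On one tape with two heads, two inequivalent deterministic automata with $n$ states in total disagree on a string of length less than $n^3$.*

*Proof.* Each non-final state $q$ defines a language $L(q)$, and is *left* or *right* according to its head. A *configuration* $(q,w)$ has language $w^{-1}L(q)$, and is left or right as $q$ is. If $q$ is left and reaches $q'$ on $a$, then $(q,aw)$ and $(q',w)$ have the same language. We always apply this simplification as long as possible, so left configurations have $w=\lambda$.

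The *distance* of two configurations is the length of a shortest string on which their languages differ. Let $T$ be the distance of the two initial configurations. We construct pairs at distances $T,T-1,\dots,0$. Given a pair at distance $\delta\ge1$, let $z$ be a shortest string on which they differ.

1. If both are right, follow in both the transition on the last letter of $z$.
2. If both are left, follow in both the transition on the first letter of $z$.
3. Otherwise the pair consists of a left $(q,\lambda)$ and a right $(q',w)$.
   - Suppose that $(q,\lambda)$ was paired with a right configuration $R$ at an earlier stage. Their distance exceeds $\delta$, so $R$ and $(q',w)$ are at distance $\delta$, and differ on $z$. Apply case 1 to these two.
   - If it was not, pass to $(q,a)$ and $(q',wa)$, where $a$ is the first letter of $z$.

In each case we take the quotient of two languages by an end letter of a shortest string on which they differ. The new distance is therefore $\delta-1$.

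Only the last alternative can create a second component that is not a suffix of an earlier one. It occurs at most once for each left state, and its $i$-th occurrence creates a string of length at most $i$. So there are at most $1+n(n-1)/2\le n^2$ second components, and at most $n^3$ configurations.

On these configurations, consider the equivalences "the languages agree on all strings shorter than $\delta$", for $\delta=0,\dots,T+1$. Each is strictly finer than the one before, since every distance from $0$ to $T$ occurs. Hence $T+2\le n^3$. ∎

Equivalence of these automata, also called deterministic biautomata, is decidable in polynomial time [Zak21]. Lemma 1 and Theorems 1 to 3 now give the following.

**Corollary 3.** *The class of all strongly unambiguous linear grammars is identifiable from polynomial time and data, and properly learnable in polynomial time from queries. It has canonical forms, of size polynomial in the minimum, that are computable in polynomial time. Every c-deterministic linear grammar can be converted into a strongly unambiguous one in polynomial time.*

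One algorithm thus identifies the languages of all the good classes of [dlHO02b], including the regular, even linear, deterministic linear and alternated linear ones. It needs neither a `next` nor a `compatible` function. Its output is strongly unambiguous, but need not lie in the subclass the target came from.

The canonical automaton cannot be required to be minimal, unless P = NP.

**Proposition 2.** *On one tape with two heads, and with the alphabet part of the input, minimising a deterministic automaton is NP-hard.*

*Proof.* Take a simple graph with $f\geq1$ edges, whose least vertex cover has size $\tau$. Orient its edges, and use vertices and edges as letters. Let $L=\{e\,i\,j\,e: e=(i,j)\text{ is an edge}\}$. A deterministic automaton for $L$ is easily built.

Every such automaton has two final states and non-final states with languages $L$, $\{\lambda\}$ and $\emptyset$. The run on $eije$ also visits states whose languages consist of a single factor of $eije$, of lengths $3$, $2$ and $1$. The first two factors determine $e$. The factors of length $1$ together meet every set $\{e,i,j\}$, so there are at least $\tau$ of them. This makes at least $5+2f+\tau$ states.

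The bound is attained by reading $e$ on the left, then $e$ on the right, and then one endpoint, so as to leave an endpoint in a least cover. ∎

### 4.3 Multi-Linear Grammars

Give each of $r$ tapes two heads. Identify an input with the string $z_1\diamond\cdots\diamond z_r$, where $\diamond\notin\Sigma$ marks the boundaries. A deterministic automaton is then a grammar whose non-terminals generate $r$-tuples, with at most one non-terminal on the right of each rule. Exactly one rule applies at each point of a parse, and no lookahead is used.

This includes the multi-linear grammars with a rule $S\to A_1\diamond\cdots\diamond A_r$ whose other rules form a strongly unambiguous linear grammar. Indeed, Lemma 1 and Theorem 1 give polynomial automata for the $L(A_i)$, which can be run in succession. The class is much larger, because what is read in one factor may decide how the others are parsed. It contains the language of Example 1, and non-context-free languages with crossing dependencies such as $\{u\diamond v\diamond\tilde u\diamond\tilde v: u,v\in\{a,b\}^*\}$.

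By Theorem 2 with $k=2r$, the whole class is properly learnable from queries in polynomial time, for each fixed $r$.

## 5 Conclusion

When the number of heads is bounded, determinism is enough for polynomial learning from queries. The order of reading need not be known or restricted, and the learner returns a deterministic parser. Several questions remain.

- The degree in Theorem 1 lies between $k-1$ and $k^{O(k)}$. We do not know whether it can be made polynomial in $k$.
- We have not proved separation when there are several tapes and some have two heads. For those arrangements, including that of Section 4.3, Theorem 3 remains conditional.
- Section 4.3 needs the boundaries between factors to be marked. Our method does not find hidden boundaries.
- On trees, reading a node can increase the number of heads. A version of Lemma 4 would have to control that number as well.
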